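# A PHASE TRANSITION IN THE PREDICTION OF BINARY SEQUENCES THROUGH BURST NOISE

Claude

*Autonomous unpublished manuscript*

A binary sequence is to be predicted from its past, which is seen through additive noise of known law. For memoryless noise, three statements hold up to an error $O(\sqrt n)$ over $n$ steps, whatever the source: no predictor beats the Bayes predictor, the loss of any predictor can be read off the noisy data, and one can match the better of any two predictors. We ask whether they survive when errors come in bursts. For the Gilbert–Elliott channel, the answer depends on the fraction $\alpha$ of time spent in the bad state, and the critical value is $\sin^2(\pi/8)\approx0.146$ for all crossover probabilities. At or below this value, all three statements hold for arbitrarily long bursts, and the Bayes envelope is an almost sure lower bound with no conditional mixing assumption. Above it, all three fail once the bursts are long enough. The errors then exceed $n^{1/2+c}$, and for small crossover probabilities they exceed $n^{1-\varepsilon}$ infinitely often. We also exhibit a finite-state noise that leaves every source identifiable, yet lets a predictor beat the Bayes envelope by a constant per symbol.

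*AMS subject classifications.* Primary 62M20, 60G25; secondary 94A40.

*Key words and phrases.* Prediction with noise, Gilbert–Elliott channel, Bayes envelope, conditional mixing, prediction with experts, phase transition.

**1. Introduction.** Let $\{X_t\}$ be a binary source and let $Y_t=X_t\oplus N_t$, where the noise $\{N_t\}$ is stationary, independent of the source and of known law. A predictor guesses $X_t$ from $Y_1,\dots,Y_{t-1}$. It is scored against the clean bit, so it never sees its own loss.

Weissman and Merhav [14] built a theory of noisy prediction on two results. The first is a strong converse: under a conditional mixing condition on the pair $\{(X_t,Y_t)\}$, the average loss of a predictor almost surely does not fall below the Bayes envelope. The second, taken from [13], is an unbiased estimator that recovers the hidden cumulative loss of *every* predictor, with an error of order about $\sqrt n$. Their model allows noise with memory, but their estimator is designed for a memoryless channel. We ask what becomes of these results when the channel has memory and the source is unrestricted.

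The standard model of burst noise is that of Gilbert [5] and Elliott [4], in which a hidden two-state Markov chain switches the crossover probability between $p_0$ and $p_1$, with $p_0<p_1<1/2$. This noise mixes exponentially fast, and its channel matrices are invertible at every block length. One might therefore expect memory to affect only constants.

Our main result, Theorem 2, shows that this expectation is correct when the bad state has probability at most
$$\alpha^*=\sin^2(\pi/8)=(2-\sqrt2)/4,$$
and false for all sufficiently slow channels when the probability is larger. For example, take $p_0=0$ and $p_1=0.001$. If the channel is bad 14% of the time, the regret against any two experts is $O(\sqrt n)$, however slowly the state changes. If it is bad 15% of the time and slow enough, the worst-case regret exceeds $n^{0.96}$ infinitely often.

To our knowledge, this question has not been considered before. The noiseless converse is due to Algoet [1]. Van Handel [12] obtained the noisy converse from a qualitative conditional $K$-property, which, like the condition of [14], is a hypothesis on source and channel together. Invertibility of the channel has been used in place of hypotheses on the source in the theory of filter stability [3, 9], for memoryless observations. For noise with memory, Zhang and Weissman [15] constructed universal denoisers by inverting the channel on finite windows; see [7] for filtering. Such inversions serve for rules with a short window. The predictors in [13, 14] may use the entire past, so we must understand the inversion as the window tends to infinity. This is where the transition occurs.

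The inversion is described by a signed measure that satisfies a Riccati recursion. Up to $\alpha^*$, the recursion is a contraction in total variation. Beyond $\alpha^*$, we show that the total variation grows exponentially with the window, although the Fourier coefficients stay bounded. Two known phenomena guided the argument: the lack of norm control for inverses in convolution algebras [8], and the singularity of hard-core gases at negative fugacity [10]. No result of those papers is used.

The paper is organized as follows. Section 2 fixes notation. Section 3 proves the positive results under a condition on the noise alone. Section 4 locates the transition for the Gilbert–Elliott channel. The Appendix contains a perturbation lemma and the counterexample to the almost sure converse.

**2. Notation conventions.** We write $Y_1^t=(Y_1,\dots,Y_t)$. A predictor $F$ is a sequence of maps $F_t:\{0,1\}^{t-1}\to[0,1]$. A loss is a continuous function $l:[0,1]\times\{0,1\}\to[0,1]$, and
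$$L_F=\sum_{t=1}^n l(F_t(Y_1^{t-1}),X_t).$$
We decompose $l(\xi,x)=l_+(\xi)+(-1)^xl_-(\xi)$, so that $|l_-|\le1/2$. For a given source, the Bayes predictor $F^{\rm opt}$ minimizes the conditional expected loss at each step. For a stationary source, the Bayes envelope is
$$U=E\min_\xi E\{l(\xi,X_0)\mid Y_{-\infty}^{-1}\}.$$
When the source is a fixed sequence $\mathbf x$, expectation over the noise is denoted by $E_{\mathbf x}$.

DEFINITION 1. For the absolute loss $l(\xi,x)=|\xi-x|$, let
$$\begin{aligned}
\mathcal B_n&=\sup_P\,\sup_F\,E(L_{F^{\rm opt}}-L_F)^+,\\
\mathcal E_n&=\sup_F\,\inf_{\hat L}\,\sup_{\mathbf x}\,E_{\mathbf x}|\hat L(Y_1^n)-L_F|,\\
\mathcal R_n&=\sup_{F^1,F^2}\,\inf_F\,\sup_{\mathbf x}\Big(E_{\mathbf x}L_F-\min_iE_{\mathbf x}L_{F^i}\Big),
\end{aligned}$$
where $P$ ranges over stationary ergodic sources.

These are the margin by which the Bayes predictor can be beaten, the error in estimating a predictor's loss, and the regret against two experts. The estimator $\hat L$ need not be unbiased or causal.

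Let $\mathcal A_k$ be the algebra of signed measures on the group $\{0,1\}^k$, with norm $\|\mu\|=\sum_e|\mu(e)|$. Products and quotients of measures refer to convolution, unless the measures are evaluated at a point. For $A\subset\{1,\dots,k\}$, put
$$\chi_A(e)=(-1)^{\sum_{i\in A}e_i},\qquad \hat\mu(A)=\sum_e\chi_A(e)\mu(e).$$
This transform turns convolution into multiplication, and $\|\mu\|\le2^k\max|\hat\mu|$. Appending a zero embeds $\mathcal A_k$ in $\mathcal A_{k+1}$, and $\mathcal A$ denotes the completion of the union. The law of i.i.d. bits with $E(-1)^{e_i}=d$ is denoted by $\nu_d$, so $\hat\nu_d(A)=d^{|A|}$. Its length will be clear from the context.

Coordinates represent lags into the past. Define
$$Q_k(e)=\Pr\{(N_{-1},\dots,N_{-k})=e\},\qquad Q_k^*(e)=E\big[(-1)^{N_0};\,(N_{-1},\dots,N_{-k})=e\big].$$
The noise is *nonsingular* if no $\hat Q_k(A)$ vanishes, that is, if all block channel matrices are invertible. By stationarity, $Q_k^*$ is then invertible too, and we define the *kernel*
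$$R_k=Q_k/Q_k^*.$$
Each of $Q_k,Q_k^*,R_k$ is a marginal of its successor, so we drop $k$ from their transforms.

**3. Performance guarantees for locally invertible noise.** Let $\operatorname{lag}(e)$ be the position of the last one in $e$, with $\operatorname{lag}(0)=0$.

DEFINITION 2. A nonsingular noise is *locally invertible* if $\hat R$ is the transform of some $R\in\mathcal A$ with
$$K_1=\sum_e(1+\operatorname{lag}(e))|R(e)|<\infty.$$
We then write $K=\|R\|$. Note that $K\ge|\hat R(\varnothing)|\ge1$.

For $y=y_1^{t-1}$, let $y^e$ be obtained by flipping $y_{t-i}$ for each $i<t$ with $e_i=1$. For a function $f$ of $y_1^{t-1}$, set
$$\tilde f(y_1^t)=(-1)^{y_t}\sum_eR(e)f(y^e).$$
Thus the estimator consults the predictor on modified versions of the past. For a memoryless channel with crossover probability $p$, $R$ is $(1-2p)^{-1}$ times the point mass at zero, and we recover the estimator of [13, 14].

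LEMMA 1. *Let the noise be locally invertible, let $f$ and $h$ be functions of $y_1^{t-1}$, and put $\Delta=\tilde f(Y)-(-1)^{x_t}f(Y)$. For every $\mathbf x$,*
$$E_{\mathbf x}[h(Y)\Delta]=E_{\mathbf x}\Big[(-1)^{Y_t}\sum_eR(e)f(Y^e)\big(h(Y)-h(Y^e)\big)\Big].\tag{1}$$

PROOF. For $h=1$, the claim is that $E_{\mathbf x}\tilde f=(-1)^{x_t}E_{\mathbf x}f$. If $f$ is the character of a set $A$ of lags, this is the identity $\hat R(A)\hat Q^*(A)=\hat Q(A)$, and it extends to all $f$ by linearity. Applying it to $hf$ gives $E_{\mathbf x}[h\Delta]=E_{\mathbf x}[h\tilde f-\widetilde{hf}]$, which is (1). □

THEOREM 1. *Let the noise be locally invertible.*

(a) *For a predictor $F$, let $\hat l_t=l_+(F_t)+\widetilde{l_-(F_t)}$ and $\hat L_F=\sum_{t\le n}\hat l_t$. For every $\mathbf x$, the difference $\hat L_F-L_F$ has mean zero and second moment at most $2KK_1n$.*

(b) *For every source, stationary or not, and every $F$, we have $E(L_{F^{\rm opt}}-L_F)^+\le\sqrt{32KK_1n}$ and*
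$$\frac1n\sum_{t=1}^n\big[l(F_t,X_t)-E\{l(F_t,X_t)\mid Y_1^{t-1}\}\big]\to0\quad a.s.\tag{2}$$

(c) *Let $l$ be convex in its first argument. Given $n$ and predictors $F^1,\dots,F^M$, there is a predictor $F$ such that, for every $\mathbf x$,*
$$E_{\mathbf x}L_F-\min_iE_{\mathbf x}L_{F^i}\le4\sqrt{KK_1n\log M}.$$

PROOF. Let $f_t$ be functions of $y_1^{t-1}$ with $|f_t|\le1$, and let $\Delta_t$ be as in Lemma 1. Then $|\Delta_t|\le2K$. Put $K(s)=\sum_{\operatorname{lag}(e)\ge s}|R(e)|$, so that $\sum_{s\ge0}K(s)=K_1$. If $s\ge1$ and $h$ depends only on $y_1^{t-s}$, then (1) gives
$$|E_{\mathbf x}[h\Delta_t]|\le2K(s)\max|h|.\tag{3}$$
For fixed $\mathbf x$, we may take $h=\Delta_{t-s}$. Hence $|E_{\mathbf x}\Delta_{t-s}\Delta_t|\le4K\,K(s)$ for all $s\ge0$, and
$$E_{\mathbf x}\Big(\sum_{t\le n}\Delta_t\Big)^2\le8KK_1n.\tag{4}$$
The choice $f_t=2l_-(F_t)$ proves (a).

For a random source, put $\Delta_t'=\tilde f_t-f_tE\{(-1)^{X_t}\mid Y_1^{t-1}\}$. This is a function of $Y_1^t$ bounded by $2K$. Moreover, $E[h\Delta_t']=E[h\Delta_t]$ for every function $h$ of $Y_1^{t-1}$. Averaging (3) over the source, with $h=\Delta'_{t-s}$, shows that the bound in (4) also holds for $E(\sum\Delta_t')^2$. Subtracting the two sums, we obtain
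$$E\Big(\sum_{t\le n}f_t\big[(-1)^{X_t}-E\{(-1)^{X_t}\mid Y_1^{t-1}\}\big]\Big)^2\le32KK_1n.\tag{5}$$
For $f_t=l_-(F^{\rm opt}_t)-l_-(F_t)$, the sum in (5) is at least $L_{F^{\rm opt}}-L_F$, by the definition of $F^{\rm opt}$. This proves the first claim in (b). For $f_t=l_-(F_t)$, Chebyshev's inequality and the Borel–Cantelli lemma give (2) along the squares. The terms are bounded, so (2) follows.

For (c), let $\hat l_{t,i}\in[-2K,2K]$ be the estimated loss of $F^i$. Take normalized weights $w_{t,i}\propto\exp(-\theta\sum_{s<t}\hat l_{s,i})$ and put $F_t=\sum_iw_{t,i}F^i_t$. The exponential weights inequality ([2], Theorem 2.2), for losses in an interval of length $4K$, states that
$$\sum_{t,i}w_{t,i}\hat l_{t,i}-\min_i\sum_t\hat l_{t,i}\le\frac{\log M}\theta+2\theta K^2n.$$
Replacing $y$ by $y^e$ changes each exponent by at most $4\theta K\operatorname{lag}(e)$. The weight vector changes by at most the same amount in $\ell^1$. Applying (1) with $h=w_{t,i}$ and summing over $i$, we get
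$$\Big|E_{\mathbf x}\sum_iw_{t,i}\big(\hat l_{t,i}-l(F^i_t,x_t)\big)\Big|\le2\theta KK_1.$$
By convexity and (a), the regret is at most $\theta^{-1}\log M+4\theta KK_1n$. It remains to optimize over $\theta$. □

COROLLARY 1. *If the noise is locally invertible and $\{(X_t,Y_t)\}$ is stationary and ergodic, then $\liminf n^{-1}L_F\ge U$ a.s. for every predictor $F$.*

PROOF. We argue as in [14], Theorem 2, with (2) in place of conditional mixing. By (2), each loss may be replaced by its conditional mean. That mean is at least $\min_\xi E\{l(\xi,X_t)\mid Y_1^{t-1}\}$. The averages of these minima tend to $U$, by martingale convergence and Breiman's generalized ergodic theorem (see [1]). □

Long and frequent bursts need not destroy local invertibility. Suppose that each finite set $w\subset\mathbb Z$ is flipped independently with probability $(1-e^{-c_w})/2$, where $c_w\ge0$ is shift invariant and $\sum_{w\ni0}c_w(1+\operatorname{diam}w)<\infty$. Let $\delta_w$ be the point mass at the indicator of $\{i\ge1:-i\in w\}$. Comparing transforms gives
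$$R=\exp\Big(\sum_{w\ni0}c_w\delta_w\Big).$$
The weight $1+\operatorname{lag}$ is submultiplicative, so $K_1<\infty$. In this model bursts overlap freely. In the next one they exclude each other.

**4. The Gilbert–Elliott channel.** Fix $0\le p_0<p_1<1/2$, $0<\alpha<1$ and $0<\eta\le1$. Put $\beta=1-\alpha$, $a=\alpha\eta$, $b=\beta\eta$ and $\lambda=1-\eta$. Let $\{S_t\}$ be the stationary Markov chain on $\{0,1\}$ with transition matrix
$$\mathsf T=\begin{pmatrix}1-a&a\\ b&1-b\end{pmatrix}.$$
Given the chain, the $N_t$ are independent and equal 1 with probability $p_{S_t}$. Thus $\alpha$ is the probability of the bad state, and $1/\eta$ measures the memory. We write $d_i=1-2p_i$ and $r=d_1/d_0\in(0,1)$. Note that
$$\alpha\le\alpha^*\quad\Longleftrightarrow\quad2\sqrt{\alpha\beta}\le\beta-\alpha.\tag{6}$$

THEOREM 2. *Fix $p_0$, $p_1$ and $\alpha$.*

(a) *If $\alpha\le\alpha^*$, then for every $\eta$ the noise is locally invertible, with $K\le\sqrt2/d_0$. Consequently $\mathcal B_n$, $\mathcal E_n$ and $\mathcal R_n$ are $O(\sqrt n)$, and $\liminf n^{-1}L_F\ge U$ a.s. for every stationary ergodic source, every loss and every predictor.*

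(b) *If $\alpha>\alpha^*$, then for every sufficiently small $\eta$ there is $c>0$ such that*
$$\min(\mathcal B_n,\mathcal E_n,\mathcal R_n)\ge n^{1/2+c}\quad\text{for all large }n.$$

(c) *If $\alpha>\alpha^*$ and $\sigma<(d_0d_1)^{16}$, then for every sufficiently small $\eta$,*
$$\min(\mathcal B_n,\mathcal E_n,\mathcal R_n)\ge n^\sigma\quad\text{for infinitely many }n.$$

We first compute the kernel. Let $\mathsf D=\operatorname{diag}(d_0,d_1)$ and, for $A\subset\{1,\dots,k\}$, let $\mathsf M_A=\prod_{i=1}^k\mathsf T\mathsf D^{1\{i\in A\}}$. The chain is reversible, so
$$\hat Q(A)=(\beta,\alpha)\mathsf M_A\mathbf 1,\qquad\hat Q^*(A)=(\beta,\alpha)\mathsf D\mathsf M_A\mathbf 1.\tag{7}$$
In particular, the noise is nonsingular, $\hat Q^*(A)\ge d_1^{k+1}$ and $0<\hat R\le1/d_1$. Define
$$\phi(u)=\frac{b+(1-b)u}{1-a+au},\qquad g(u)=\frac{\beta+\alpha u}{d_0(\beta+\alpha ru)}.$$
On the ratio of the second coordinate of a vector to the first, $\mathsf T$ acts as $\phi$ and $\mathsf D$ acts as multiplication by $r$. Therefore
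$$\hat R(A)=g(\Phi_A(1)),\quad\text{where }\ \Phi_A=\phi_1\circ\cdots\circ\phi_k,\quad\phi_i(u)=\phi(r^{1\{i\in A\}}u).\tag{8}$$
Let $\rho_i$ be the probability measure that flips coordinate $i$ with probability $(1-r)/2$ and leaves the others at zero. Then $\hat\rho_i(A)=r^{1\{i\in A\}}$.

4.1. *Rare bursts.*

PROOF OF THEOREM 2(a). By (6),
$$1-a-\sqrt{ab}\ge1-\eta/2>\sqrt\lambda.\tag{9}$$
We use the identities
$$\phi(w)=\frac b{1-a}+\frac{\lambda w}{(1-a)(1-a+aw)},\qquad\phi(w)-\phi(w')=\frac{\lambda(w-w')}{(1-a+aw)(1-a+aw')}.$$
Consider the ball $\|w\|\le\sqrt{b/a}$ in $\mathcal A$, which contains the unit. On this ball, the geometric series gives $\|(1-a+aw)^{-1}\|\le(1-a-\sqrt{ab})^{-1}$. Hence, by (9),
$$\|\phi(w)\|\le\frac{b+(1-a-\sqrt{ab})\sqrt{b/a}}{1-a}=\sqrt{b/a},$$
and $\phi$ has Lipschitz constant at most $\vartheta=\lambda/(1-\eta/2)^2<1$. Since $\|\rho_i\|=1$, the measures
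$$z_k=\phi(\rho_1\phi(\rho_2\cdots\phi(\rho_k)\cdots))\in\mathcal A_k$$
stay in the ball and satisfy $\|z_{k+1}-z_k\|=O(\vartheta^k)$.

By (6), $s=\sqrt{a/b}\le\sqrt2-1$. Writing $d_0g(w)=1+(1-r)aw/(b+arw)$, we see that $g$ is Lipschitz on the ball and that
$$d_0\|g(w)\|\le1+\frac{(1-r)s}{1-rs}\le1+s\le\sqrt2.$$
By (8), $R_k=g(z_k)$. Thus $R_k$ converges exponentially fast to some $R\in\mathcal A$ with $\|R\|\le\sqrt2/d_0$. As $R_k$ is supported on $\{\operatorname{lag}(e)\le k\}$, we have $K_1<\infty$.

The remaining claims follow from Theorem 1 and Corollary 1. The pair $\{(X_t,Y_t)\}$ is ergodic because the source is ergodic and the noise is mixing. □

4.2. *Frequent bursts: growth of the kernel.* The lower bounds rest on the next lemma.

LEMMA 2. *Fix $p_0$, $p_1$, $\alpha>\alpha^*$ and $C_0>0$. For all sufficiently small $\eta$ and all $d\in[\eta^{1/16},1]$,*
$$\liminf_{k\to\infty}\frac1k\log\|\nu_dR_k\|\ge C_0\eta.$$

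Formally, $R_k$ is a signed sum over stacks of bursts, and a stack of height $h$ multiplies the bias of a bit by $r^h$. We construct a test function that reads the height on each of many blocks and corrects the signs. Its integral is governed by a transfer operator, to which we apply the following fact, proved in the Appendix.

LEMMA 3. *Let $\Pi$ be a bounded projection of finite rank on a Banach space, and let $G$ be a linear map of its range into itself. Suppose that, as $\epsilon\to0$, operators $\mathcal T$ satisfy*
$$\|\mathcal T-\Pi\|^2=o(\epsilon),\qquad\|\Pi\mathcal T\Pi-(I+\epsilon G)\Pi\|=o(\epsilon).$$
*Then $\mathcal T^{\lfloor1/\epsilon\rfloor}\to e^G\Pi$ in norm.*

PROOF OF LEMMA 2. *Step 1: The limiting matrix.* Let $q(u)=\beta+(\alpha-\beta)u-\alpha u^2$. In any unital Banach algebra, uniformly on $\|w\|\le2$,
$$\phi(w)=w+\frac{\eta q(w)}{1-a+aw}=w+\eta q(w)+O(\eta^2).\tag{10}$$
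Define $\gamma_{ij}$ by $ju^{j-1}q(u)=\sum_i\gamma_{ij}u^i$. Let $\omega(j,i)=-1$ if $i=j+1$, and $\omega(j,i)=1$ otherwise. For $1\le i,j\le H$, put $G_{ij}=\omega(j,i)\gamma_{ij}$. This matrix is tridiagonal, with
$$G_{j-1,j}=j\beta,\qquad G_{jj}=j(\alpha-\beta),\qquad G_{j+1,j}=j\alpha.$$
It is similar to the symmetric matrix with the same diagonal and off-diagonal entries $\sqrt{j(j+1)\alpha\beta}$. By the Perron–Frobenius theorem, its largest eigenvalue $\gamma$ is simple and has positive left and right eigenvectors. The Rayleigh quotient of the all-ones vector gives
$$\gamma\ge\tfrac12(H+1)(\alpha-\beta)+(H-1)\sqrt{\alpha\beta}.$$
Since $\alpha>\alpha^*$, (6) shows that this bound tends to infinity with $H$. Fix $H$ such that $\gamma\ge C_0+1$.

From now on $\eta\to0$, and all estimates are uniform in $d\in[\eta^{1/16},1]$.

*Step 2: One block.* Put $m=\lceil\eta^{-1/4}\rceil$ and $\epsilon=\eta m$. For $1\le h\le H$, define the disjoint sets and the functions
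$$I_h=\Big\{e\in\{0,1\}^m:\ dr^{h+1/2}<\frac1m\sum_s(-1)^{e_s}\le dr^{h-1/2}\Big\},\qquad\psi_h=1_{I_h}-2^{-m}|I_h|.$$
For $\mu\in\mathcal A_m$, let $\Lambda_h(\mu)=\sum_e\psi_h(e)(\nu_d\mu)(e)$. This functional has norm at most one.

Write $\rho=\rho_1\cdots\rho_m$, and let $\rho_{<s}$ and $\rho_{\ge s}$ be the partial products. Since $d^2m\ge\eta^{-1/8}$, Hoeffding's inequality yields the following estimates, where $\zeta=\exp(-c\eta^{-1/8})$ and $c=c(r,H)>0$:
$$2^{-m}|I_h|=O(\zeta),\qquad\sum_h|\psi_h|\le1+O(\zeta),\tag{11}$$
$$\Lambda_h(\rho^j)=1\{h=j\}+O(\zeta)\quad\text{uniformly in }j\ge0.\tag{12}$$
Now let $1\le i,j\le H$ with $|i-j|\le1$. Under $\nu_d\rho_{<s}^j\rho_{\ge s}^i$ the bits are independent, and their average bias lies between $dr^i$ and $dr^j$. Hence, uniformly in $s$,
$$\sum_{h\in\{i,j\}}\Lambda_h(\rho_{<s}^j\rho_{\ge s}^i)=1+O(\zeta),\qquad\Lambda_h(\rho_{<s}^j\rho_{\ge s}^i)=O(\zeta)\ \text{ for }h\notin\{i,j\}.\tag{13}$$

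Consider the algebra of power series in $u$ with coefficients in $\mathcal A_m$, normed by the sum of the norms of the coefficients. In it, let $\Phi=\phi(\rho_1\phi(\cdots\phi(\rho_mu)\cdots))$. Its transform at $A$ is the series $\Phi_A(u)$. By (10) and downward induction, the part of this composition that starts at $\rho_s$ is within $O(\epsilon)$ of $\rho_{\ge s}u$. Using (10) again gives
$$\Phi=\rho u+\eta\sum_{s=1}^m\rho_{<s}\,q(\rho_{\ge s}u)+O(\epsilon^2).$$
Consequently, for $1\le j\le H$,
$$\Phi^j=\rho^ju^j+\eta\sum_{s=1}^m\sum_i\gamma_{ij}\,\rho_{<s}^j\rho_{\ge s}^i\,u^i+O(\epsilon^2).\tag{14}$$

*Step 3: The transfer operator.* Let $\mathcal W$ be the space of scalar power series with absolutely summable coefficients, and let $\Pi_h$ be the projection onto the term in $u^h$. Expand $\psi_h=\sum_Ac_h(A)\chi_A$. Then $|c_h(A)|\le1$ and $c_h(\varnothing)=0$. For $A\ne\varnothing$ and small $\eta$,
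$$\|\Phi_A\|_{\mathcal W}\le r+O(\epsilon)\le(1+r)/2.$$
We may therefore define a bounded operator on $\mathcal W$ by
$$T_hf=\sum_{A\ne\varnothing}c_h(A)\,d^{|A|}\,f\circ\Phi_A.\tag{15}$$
Equivalently, $T_hu^j=\Lambda_h(\Phi^j)$, with $\Lambda_h$ applied to each coefficient.

By (15), $\|T_hu^j\|\le2^m((1+r)/2)^j$. For a suitable constant $C$, this is at most $e^{-m}$ when $j\ge Cm$. When $j<Cm$, we have
$$\|\Phi^j-\rho^ju^j\|\le(1+O(\epsilon))^j-1=O(\epsilon m),$$
and (12) applies. The norm of an operator on $\mathcal W$ is the supremum of the norms of the images of the monomials. Hence
$$\|T_h-\Pi_h\|=O(\epsilon m)=O(\eta^{1/2}).\tag{16}$$

On $\mathcal W^H$, define
$$(\mathcal T\mathbf f)_h=\sum_j\omega(j,h)T_hf_j,\qquad(\Pi\mathbf f)_h=\sum_j\omega(j,h)\Pi_hf_j.$$
Let $\mathbf e_j$ have $u^j$ as its $j$th component and zeros elsewhere. Then $\Pi$ is a projection onto the span of $\mathbf e_1,\dots,\mathbf e_H$. By (12)–(14), the coefficient of $\mathbf e_i$ in $\Pi\mathcal T\mathbf e_j$ is
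$$\sum_h\omega(j,h)\,\omega(h,i)\,[u^i]\Lambda_h(\Phi^j)=1\{i=j\}+\epsilon G_{ij}+o(\epsilon).$$
Here $[u^i]$ extracts a coefficient, and we used $\omega(j,h)\omega(h,i)=\omega(j,i)$ for $h\in\{i,j\}$. By (16), $\|\mathcal T-\Pi\|^2=O(\eta)=o(\epsilon)$. Lemma 3 now gives
$$\mathcal T^{\lfloor1/\epsilon\rfloor}\to e^G\Pi.\tag{17}$$
The convergence is uniform in $d$, since the lemma applies to any choice of $d$ as a function of $\eta$.

*Step 4: Many blocks.* Fix $m_0\ge1$ with $r^{m_0}<\beta/(\alpha r)$. Let $g_0$ be $g$ composed with the $m_0$th iterate of $u\mapsto\phi(ru)$. The function $g$ does not depend on $\eta$ and has radius of convergence $\beta/(\alpha r)$. Thus $g_0\to g(r^{m_0}u)$ in $\mathcal W$, and by (16),
$$\mathbf f^0:=(T_1g_0,0,\dots,0)\to r^{m_0}g'(0)\,\mathbf e_1,\qquad g'(0)=\frac{\alpha(1-r)}{d_0\beta}\ne0.$$

For $k=m_0+(J+1)m$, split the coordinates after the first $m_0$ into consecutive blocks $e^{(0)},\dots,e^{(J)}$. Define
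$$\Psi(e)=\chi_{\{1,\dots,m_0\}}(e)\sum\ \prod_{s=1}^J\omega(h_{s-1},h_s)\prod_{s=0}^J\psi_{h_s}(e^{(s)}),$$
where the sum is over $h_0,\dots,h_J\in\{1,\dots,H\}$ with $h_0=h_J=1$. By (11), $|\Psi|\le(1+O(\zeta))^{J+1}$. Expanding $\Psi$ in characters and using (8) and (15), we obtain the exact formula
$$\sum_e\Psi(e)(\nu_dR_k)(e)=d^{m_0}\operatorname{ev}(\mathcal T^J\mathbf f^0),\qquad\text{where }\operatorname{ev}(\mathbf f)=f_1(1).\tag{18}$$

The limit in (17) has the simple eigenvalue $e^\gamma$, and the rest of its spectrum lies in a smaller disc. The corresponding spectral projection sends $\mathbf e_1$ to a positive combination of the $\mathbf e_j$, on which $\operatorname{ev}$ does not vanish. Separated parts of the spectrum and their projections are stable under perturbations of small norm ([6], Section IV.3). So, for small $\eta$, the operator $\mathcal T^{\lfloor1/\epsilon\rfloor}$ has a simple dominant eigenvalue $\varrho$ with $|\varrho|\ge e^{\gamma-1/2}$, and
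$$\operatorname{ev}(\mathcal T^{i\lfloor1/\epsilon\rfloor}\mathbf f^0)\sim c'\varrho^{\,i}\quad\text{as }i\to\infty,\qquad c'\ne0.$$
For small $\eta$ we also have $(1+O(\zeta))^{1/\epsilon}\le e^{1/2}$.

Take $J=i\lfloor1/\epsilon\rfloor$ in (18). Then $\log\|\nu_dR_k\|\ge(\gamma-1)i-O(1)$ as $i\to\infty$, while $k\le m_0+m+i/\eta$. These values of $k$ form an arithmetic progression. Since $\|\nu_dR_k\|$ is nondecreasing in $k$, the lemma follows. □

4.3. *Frequent bursts: lower bounds.* We turn the growth of the kernel into two sources that are hard to distinguish through the channel but call for different predictions. The argument is Le Cam's two-point method (see [11], Chapter 2).

LEMMA 4. *Let $P_0$ be a probability measure on $\{0,1\}^k$, and let $D\in\mathcal A_k$ satisfy $|D|\le P_0$ pointwise. Put*
$$W=P_0Q_k,\qquad\mu=DQ_k^*,\qquad V=DQ_k=\mu R_k.$$
*Let $n\ge2$ and $\tau=k+1+\lceil2\eta^{-1}\log n\rceil$. If*
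$$n\sum_y\frac{\mu(y)^2}{W(y)}\le\frac1{50},\tag{19}$$
*then*
$$\min(\mathcal B_n,\mathcal E_n,\mathcal R_n)\ge\frac1{4\tau}\Big(\frac{\lfloor n/\tau\rfloor\,\|V\|}4-\sqrt n-2\Big).$$

PROOF. We define two sources $P^\pm$, each made of independent periods of length $\tau$. A period starts with a block of $k+1$ bits and ends with a gap of fair coin tosses. Call the last bit $x'$ of the block the *target*, and let $e$ list the preceding $k$ bits by lag. The block has law $\frac12(P_0(e)\pm(-1)^{x'}D(e))$. Let $J=\lfloor n/\tau\rfloor$.

The outputs in the gaps are fair coin tosses, independent of the noise and of the source blocks. Consider the *ideal model*, in which the noise on different blocks is independent. Up to time $n$, the joint law of the targets and all outputs differs from its true law by at most $n\lambda^{\tau-k-1}\le1/n$ in total variation distance. We calculate in the ideal model.

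Let $(y,y')$ be the output of a block. Comparing transforms shows that
$$(y,y')\sim\tfrac12\big(W(y)\pm(-1)^{y'}\mu(y)\big),\qquad(y,x')\sim\tfrac12\big(W(y)\pm(-1)^{x'}V(y)\big).$$
By (19), each of the two laws of $Y_1^n$ has $\chi^2$-divergence at most $e^{1/50}-1$ from the law obtained with $D=0$. The total variation distance between the two is therefore less than $1/2$.

If a prediction $\xi$ is written as $(1-f)/2$, its loss is $\frac12-\frac12f(-1)^{x'}$. At a target, a predictor uses some $f(z,y)\in[-1,1]$, where $z$ is the output of the earlier periods. Put $\varphi(z)=\sum_yf(z,y)V(y)$, so that $|\varphi|\le\|V\|$. The expected loss under $P^\pm$ is $\frac12\mp\frac12E_\pm\varphi$. The rule $f=\pm\operatorname{sgn}V(y)$ has expected loss $\frac12-\frac12\|V\|$. Averaged over the two signs, the excess over this rule is
$$\tfrac12\|V\|-\tfrac14(E_+\varphi-E_-\varphi)\ge\tfrac14\|V\|.$$

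Let $F^\pm$ be the Bayes predictors for $P^\pm$ under the true noise. They are at least as good as the sign rules at the targets, and at least as good as any predictor elsewhere. Returning to the true model, we conclude that for every predictor $F$ there is a sign for which
$$E_\pm(L_F-L_{F^\pm})\ge J\|V\|/4-2.\tag{20}$$
With $F^\pm$ as the experts, this proves the bound on $\mathcal R_n$.

For $\mathcal B_n$, shift the periods by a uniformly random phase. Let the sign follow a stationary Markov chain that changes between periods with probability $1/(2n)$. The resulting source is stationary and ergodic. For each sign, there is an event of probability at least $1/(4\tau)$ conditioned on which $X_1^n$ has law $P^\pm$. Applying (20) to the Bayes predictor of the stationary source gives the bound.

For $\mathcal E_n$, let $F$ use $f=\operatorname{sgn}V(y)$ at the first $J$ targets and predict $1/2$ elsewhere. In the ideal model, $L_F$ has mean $m_\pm=(n\mp J\|V\|)/2$ and standard deviation at most $\sqrt n$. Any estimator satisfies
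$$E_+|\hat L-m_+|+E_-|\hat L-m_-|\ge\tfrac12|m_+-m_-|.$$
For one sign, therefore, $E_\pm|\hat L-L_F|\ge J\|V\|/4-\sqrt n$. We may assume that $0\le\hat L\le n$, so passing to the true model costs at most one. □

PROOF OF THEOREM 2(b). Apply Lemma 2 with $C_0=4$ and $d=d_0$, taking $\eta\le\min(1/2,d_0^{16})$. The contribution of the all-good state sequence to $Q_k$ is $\beta(1-a)^{k-1}\nu_{d_0}$. Call it $\mu_k$, so that $0\le\mu_k\le Q_k$. Since $1-a\ge e^{-2\eta}$, we have $\|\mu_kR_k\|\ge e^{\eta k}$ for large $k$.

Given a large $n$, let $k$ be the largest integer with $(2/d_1)^{k+1}\le\sqrt n$. Put
$$D=\frac{\mu_k}{10\sqrt n\,Q_k^*},\qquad P_0=\frac12\Big(\delta_0+\frac{|D|}{\|D\|}\Big),$$
where $\delta_0$ is the point mass at zero. Then $\|D\|\le2^kd_1^{-k-1}/(10\sqrt n)\le1/2$, so $|D|\le P_0$. Moreover $W\ge\mu_k/2$ and $\mu=\mu_k/(10\sqrt n)$, which gives (19). Finally,
$$\|V\|\ge\frac{e^{\eta k}}{10\sqrt n}\ge n^{-1/2+2c}$$
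for some $c>0$ and all large $n$. As $\tau=O(\log n)$, Lemma 4 completes the proof. □

PROOF OF THEOREM 2(c). By part (b), we may assume $\sigma>1/2$. Put $\kappa=d_0d_1$. We look for a measure $D$ that loses little of its norm when convolved with $Q_k$.

Let $A\subset\{1,\dots,k\}$ and $A'=A\cup\{k+1\}$. Taking determinants in (7) gives
$$\hat Q^*(A)\,\hat Q^*(A')\,\big(\hat R(A)-\hat R(A')\big)=\alpha\beta(d_0-d_1)^2\lambda^{k+1}\kappa^{|A|}.$$
As a function of $A$, $\hat Q^*(A')$ is the transform of a measure of norm at most one. Likewise, $d^{|A|}\hat R(A)$ and $d^{|A|+1}\hat R(A')$ are transforms of measures of norm at most $\|\nu_dR_{k+1}\|$. It follows that
$$\|\nu_{\kappa d}/Q_k^*\|\le\frac{2\,\|\nu_dR_{k+1}\|}{d\,\alpha\beta(d_0-d_1)^2\lambda^{k+1}}.\tag{21}$$

Choose $\sigma'\in(\sigma,\kappa^{16})$ and $C_0\ge1$ with $\kappa^{16}C_0/(C_0+2)>\sigma'$. Define
$$\Gamma_j=\limsup_{k\to\infty}\frac1k\log\|\nu_{\kappa^j}R_k\|,\qquad j_0=\Big\lfloor\frac{\log\eta}{16\log\kappa}\Big\rfloor.$$
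For small $\eta$ and $0\le j\le j_0$, Lemma 2 and the boundedness of $\hat R$ give $C_0\eta\le\Gamma_j\le\log2$. Hence some $j<j_0$ satisfies $\Gamma_{j+1}/\Gamma_j\ge\eta^{1/j_0}$. The right-hand side tends to $\kappa^{16}$ as $\eta\to0$. For small $\eta$, this $j$ therefore satisfies
$$\Gamma_{j+1}>\sigma'(\Gamma_j+2\eta).\tag{22}$$

Put $d=\kappa^{j+1}$ and $n_k=\lceil\|\nu_d/Q_k^*\|\rceil$. By (21) and $\lambda\ge e^{-2\eta}$,
$$\limsup_{k\to\infty}k^{-1}\log n_k\le\Gamma_j+2\eta.$$
So (22) gives $\|\nu_dR_k\|\ge n_k^{\sigma'}$ for infinitely many $k$. Also $n_k\ge\|\nu_dR_k\|$, so $k=O(\log n_k)$ by Lemma 2.

For these $k$, apply Lemma 4 with
$$n=n_k,\qquad D=\frac{\nu_d}{50n\,Q_k^*},\qquad P_0=\frac{|D|}{\|D\|}.$$
We have $|D|\le P_0$, and hence $|\mu|\le W$. The left-hand side of (19) is thus at most $n\|\mu\|=1/50$. Since $\|V\|\ge n^{\sigma'-1}/50$ and $\tau=O(\log n)$, the resulting lower bound exceeds $n^\sigma$ when $k$ is large. □

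4.4. *Remark.* The quantities in Theorem 2 are worst-case values at each horizon, and the sources and experts of Lemma 4 depend on $n$. Parts (b) and (c) exclude $\sqrt n$ guarantees above $\alpha^*$, but they do not exclude $o(n)$ guarantees. In particular, we do not know whether the almost sure converse holds there for every stationary ergodic source. The example in the Appendix shows that it cannot be deduced from nonsingularity and finite-state mixing alone.

## APPENDIX

PROOF OF LEMMA 3. Let $\delta=\|\mathcal T-\Pi\|$. For a unit vector $\mathbf f$, put $\xi_i=\Pi\mathcal T^i\mathbf f$ and $\xi_i'=(I-\Pi)\mathcal T^i\mathbf f$. For a constant $C$ depending only on $\Pi$,
$$\|\xi'_{i+1}\|\le C\delta(\|\xi_i\|+\|\xi_i'\|),\qquad\|\xi_{i+1}-(I+\epsilon G)\xi_i\|\le o(\epsilon)\|\xi_i\|+C\delta\|\xi_i'\|.$$
For small $\epsilon$, the quantity $\|\xi_i\|+2C\delta\|\xi_i'\|$ therefore grows by a factor of at most $1+O(\epsilon)$ per step. So $\xi_i$ is bounded for $i\le1/\epsilon$.

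The first inequality now gives $\xi_i'=O(\delta)$ for $1\le i\le1/\epsilon$. The second gives $\xi_1=\Pi\mathbf f+o(1)$ and, because $\delta^2=o(\epsilon)$, also $\xi_{i+1}=(I+\epsilon G)\xi_i+o(\epsilon)$ for $i\ge1$. Hence $\xi_{\lfloor1/\epsilon\rfloor}\to e^G\Pi\mathbf f$, uniformly in $\mathbf f$. □

*Example of a nonsingular finite-state noise for which the almost sure converse fails.* Partition $\mathbb Z$ into segments by a stationary renewal process. Each segment is, with equal probabilities, of one of two types.

1. Its length is geometric on $\{1,2,\dots\}$. It carries one fair bit repeated at all its even positions, and an independent fair bit repeated at all its odd positions.
2. Its length is five. It carries a zero at the center and independent fair bits elsewhere.

Let $\{Z_t\}$ be the resulting sequence, and put $N_t=Z_t\oplus Z_{t-2}$. This noise is a function of an irreducible aperiodic finite-state Markov chain.

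Given the partition, every character of $Z$ has mean zero or one. A character of $N$ is a character of $Z$ that involves an even number of sites of each parity. It equals one when these sites lie in a single segment of type 1. Its mean is therefore positive, and the noise is nonsingular.

For the source, let $\mathcal C$ be the even or the odd integers, with equal probabilities. Off $\mathcal C$, let the $X_t$ be independent fair bits. For $t\in\mathcal C$, let $X_t=X_{t-1}\oplus X_{t+1}$. The whole system is stationary and ergodic.

Put $v_t=Z_{t-1}\oplus Z_t\oplus Z_{t+1}$. For $t\in\mathcal C$,
$$Y_{t-1}\oplus Y_t\oplus Y_{t+1}=v_t\oplus v_{t-2},\qquad X_{t+1}=Y_{t-1}\oplus Y_t\oplus v_{t-2}\oplus Z_t.\tag{A.1}$$
Given $\mathcal C$ and $Z$, the output is uniformly distributed subject to the first set of equations. Its law thus depends on $Z$ only through the increments of $(v_t)_{t\in\mathcal C}$.

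We claim that, given $\mathcal C$, the law of $(v_t)_{t\in\mathcal C}$ is invariant under complementation. It suffices to show that $\prod_{t\in A}(-1)^{v_t}$ has mean zero whenever $A\subset\mathcal C$ has odd size. This product is the character of $Z$ on the set consisting of $A$ and the sites with exactly one neighbor in $A$. Condition on the partition, and choose a segment that contains an odd number of points of $A$. If it has type 1, the mean vanishes. If it has type 2, the mean vanishes unless the set meets the segment only in its center $t$, which then lies in $A$. But the absence of $t+1$ from the set forces $t+2\in A$, a contradiction. The claim follows.

Define $\xi_{t+1}=(-1)^{Y_{t-1}+Y_t+v_{t-2}}$ for $t\in\mathcal C$, and $\xi_{t+1}=0$ otherwise. Let $\theta=E(-1)^{Z_0}>0$. The claim and (A.1) give
$$E\{\xi_t\mid Y_{-\infty}^{\infty}\}=0,\qquad E[\xi_t(-1)^{X_t}]=\theta/2,\qquad E\xi_t^2=1/2.$$
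Take the squared loss, and let $\pi_t=\Pr\{X_t=1\mid Y_1^{t-1}\}$. By these identities and Breiman's theorem,
$$\frac1n\sum_{t=1}^n\Big(\pi_t-\frac{\theta\xi_t}2-X_t\Big)^2\to U-\frac{\theta^2}8\quad a.s.$$

Now let $F$ assume that $\mathcal C$ consists of the even integers and that $v_0=0$. Under this assumption it computes $\xi_t$ from $Y_1^{t-1}$ by (A.1), for $t\ge2$, and predicts $\pi_t-\theta\xi_t/2$ clipped to $[0,1]$. The assumption is correct with probability $1/4$. Hence
$$\Pr\Big\{\limsup_{n\to\infty}\frac1nL_F\le U-\frac{\theta^2}8\Big\}\ge\frac14.$$
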